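\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DC}{{}^{C}\!D_\gamma^{\alpha,\beta}}
\newcommand{\Dual}{D_{\overline{\gamma},T}^{\beta,\alpha}}
\newcommand{\FI}[3]{{}_{#1}I_{#2}^{1-#3}}
\newcommand{\FD}[3]{{}_{#1}D_{#2}^{#3}}

\begin{document}

\title{A short proof of the optimality conditions for\\
fractional isoperimetric problems of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimizer of an isoperimetric problem with free terminal point must satisfy
both differential equations and boundary conditions. For Lagrangians involving
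a combined Caputo derivative of variable order, Tavares, Almeida and Torres found
two Euler--Lagrange equations and three transversality conditions. We give a short,
self-contained proof of their theorem, in which four of the five conditions are
read off from one integral identity. The proof uses Fubini's theorem, one explicit
test function and the intermediate value theorem. It needs no fractional
integration by parts, implicit function theorem or Lagrange multiplier rule.
We also determine which conditions hold when the terminal time is the right
end of the interval.
\end{abstract}


\section{Introduction}

A fractional derivative weighs the values of a function over a whole interval,
and its order controls the weights. Samko and Ross \cite{SR} allowed this order
to vary from point to point. Left and right derivatives can also be joined in one
operator, the combined Caputo derivative of Malinowska and Torres \cite{MT}.
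Variational problems with both features and a free terminal time were studied by
Tavares, Almeida and Torres, first without constraints \cite{TAT15} and then
with them \cite{TAT} (see also \cite[Section~4.5]{Book}).

The main result of \cite{TAT}, Theorem~3.2 in the arXiv version, gives five
necessary conditions for a minimum under an integral constraint. The proof given
there is the only one we know. It applies the fractional integration by parts
formulas of \cite{OMT} on three intervals, obtains a multiplier from the implicit
function theorem and the Lagrange multiplier rule, and then isolates the five
conditions by separate choices of variations. A similar scheme is used for a
problem of constant order in \cite[Theorem~5]{Almeida}.

Here we express the first variation in terms of the ordinary derivative $h'$ of
the variation $h$. Since the terminal state is free, $h'$ is an arbitrary continuous
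function, so its coefficient vanishes identically. The Euler--Lagrange equations
say that this coefficient has zero derivative on each side of the terminal time.
Two of the transversality conditions say that it has no jump at that time and
is zero at the right end of the interval. These four conditions therefore need no
separate arguments. Moreover, the coefficient is differentiated only after it is
known to be zero, so no Riemann--Liouville derivative has to be assumed to exist.

The tools are classical. Working with $h'$ is the idea of du Bois-Reymond, and
fractional versions of constant order appear in \cite{BI,Ferreira,LT}. The closest
argument is that of Bourdin and Ferreira \cite[Theorem~3.1]{BF}, for an unconstrained
problem with fixed terminal time and a left Caputo derivative of constant order.
They obtain the Euler--Lagrange equation from Fubini's theorem and the du Bois-Reymond
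lemma, and the transversality conditions from a second class of variations. For
variable order, Fubini's theorem is also the first step in the proof of the formulas
of \cite{OMT}. Our use of the intermediate value theorem is the one-constraint case
of the known fixed point approach to multiplier rules (see Halkin \cite{Halkin}).
What we add is the reduction of the theorem of \cite{TAT} to one identity,
and the treatment of the endpoint case.

The paper has four sections. Section~\ref{sec:FC} contains the definitions and
the identity. In Section~\ref{sec:Iso} we prove the theorem, then treat the
endpoint case, which the argument of \cite{TAT} does not cover, and give two
examples on the limits of the statement. Section~\ref{sec:Con} concludes.


\section{Fractional calculus of variable order}
\label{sec:FC}

Fix continuous orders $\alpha,\beta:[a,b]^2\to(0,1)$ and a vector
$\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$. For $a\le s<t\le b$, put
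$$
k_\alpha(t,s)=\frac{(t-s)^{-\alpha(t,s)}}{\Gamma(1-\alpha(t,s))},
$$
and define $k_\beta$ in the same way.

\begin{definition}[Riemann--Liouville operators]
For $c\in[a,b]$, the left and right integrals of order $1-\alpha$ are
$$
\FI{c}{t}{\alpha}p(t)=\int_c^t k_\alpha(t,s)p(s)\,ds \quad (t\ge c),
\qquad
\FI{t}{c}{\alpha}p(t)=\int_t^c k_\alpha(s,t)p(s)\,ds \quad (t\le c).
$$
The left and right derivatives of order $\alpha$ are
$\FD{c}{t}{\alpha}=\frac{d}{dt}\,\FI{c}{t}{\alpha}$ and
$\FD{t}{c}{\alpha}=-\frac{d}{dt}\,\FI{t}{c}{\alpha}$.
\end{definition}

\begin{definition}[Combined derivatives]
The combined Caputo derivative of $x\in C^1([a,b])$ is
\begin{equation}
\label{eq:caputo}
\DC x(t)=\gamma_1\int_a^t k_\alpha(t,s)x'(s)\,ds
-\gamma_2\int_t^b k_\beta(s,t)x'(s)\,ds.
\end{equation}
For $T\in(a,b]$, its dual is
$\Dual=\gamma_2\,\FD{a}{t}{\beta}+\gamma_1\,\FD{t}{T}{\alpha}$.
\end{definition}

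\begin{remark}
\label{rem:sum}
We read a linear combination of Riemann--Liouville derivatives as the derivative
of the corresponding combination of integrals, one-sided at the ends of an interval.
This equals the termwise sum wherever the individual derivatives exist, and
\cite{TAT} takes their existence for granted. In general only the combination
exists (see Section~\ref{sec:ex}).
\end{remark}

By compactness, $\alpha,\beta\le\mu$ for some $\mu<1$. Hence there is a constant
$M$ such that
\begin{equation}
\label{eq:bound}
0<k_\alpha(t,s),\,k_\beta(t,s)\le M(t-s)^{-\mu}.
\end{equation}
After the substitution $s=t\mp r$, dominated convergence shows that the fractional
integrals of a continuous function are continuous. In particular, $\DC x$ is
continuous for every $x\in C^1([a,b])$.

Our variations belong to the space $V=\{h\in C^1([a,b]):h(a)=0\}$.

\begin{lemma}
\label{lem}
Let $T\in(a,b]$, $p,q\in C([a,b])$ and $\kappa\in\R$. Define the continuous functions
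\begin{align*}
P(t)&=\kappa+\int_t^T q(s)\,ds+\gamma_1\,\FI{t}{T}{\alpha}p(t)
-\gamma_2\,\FI{a}{t}{\beta}p(t), && t\in[a,T],\\
Q(t)&=\gamma_2\left(\FI{T}{t}{\beta}p(t)-\FI{a}{t}{\beta}p(t)\right), && t\in[T,b].
\end{align*}
Then, for every $h\in V$,
\begin{equation}
\label{eq:id}
\int_a^T\left(qh+p\,\DC h\right)dt+\kappa h(T)=\int_a^T Ph'\,ds+\int_T^b Qh'\,ds.
\end{equation}
If this quantity vanishes for all $h\in V$, then $P\equiv0$ and, when $T<b$,
also $Q\equiv0$.
\end{lemma}

\begin{proof}
On the left of \eqref{eq:id}, insert $h(t)=\int_a^t h'(s)\,ds$ and \eqref{eq:caputo},
and exchange the order of integration, as \eqref{eq:bound} permits. The coefficient
of $h'(s)$ is
$$
\kappa+\int_s^T q(t)\,dt+\gamma_1\int_s^T k_\alpha(t,s)p(t)\,dt
-\gamma_2\int_a^s k_\beta(s,t)p(t)\,dt=P(s)
$$
for $s<T$, and $-\gamma_2\int_a^T k_\beta(s,t)p(t)\,dt=Q(s)$ for $s>T$.
This proves \eqref{eq:id}.

For the last assertion, take $h'(s)=(T-s)P(s)$ on $[a,T]$ and $h'(s)=(s-T)Q(s)$
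on $[T,b]$. This function is continuous, so it defines an element of $V$, and we get
$$
\int_a^T(T-s)P(s)^2\,ds+\int_T^b(s-T)Q(s)^2\,ds=0.
$$
Both integrands are continuous and nonnegative, so they vanish.
\end{proof}


\section{Fractional isoperimetric problems}
\label{sec:Iso}

Let $L,g\in C^1([a,b]\times\R^2)$ and $\phi\in C^1([a,b]\times\R)$, let
$\psi:[a,b]\to\R$ be differentiable, and let $x_a\in\R$. We write $\partial_i$
for differentiation in the $i$th variable and $[x](t)=(t,x(t),\DC x(t))$.
Problem~I of \cite{TAT} is to minimize
$$
\J(x,T)=\int_a^T L[x](t)\,dt+\phi(T,x(T))
$$
over the pairs $(x,T)\in C^1([a,b])\times[a,b]$ that satisfy
\begin{equation}
\label{eq:con}
x(a)=x_a,\qquad \G(x,T):=\int_a^T g[x](t)\,dt-\psi(T)=0.
\end{equation}
Local minimality refers to the norm $\max|x|+\max|\DC x|+|T|$. As in \cite{TAT},
the optimality conditions involve $\Dual$ and so presuppose $T>a$.

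We call $(x,T)$ an \emph{extremal} of $f\in C^1([a,b]\times\R^2)$ if it satisfies
the Euler--Lagrange equations
\begin{align}
\partial_2f[x](t)+\Dual\,\partial_3f[x](t)&=0, && t\in[a,T],\label{eq:EL1}\\
\gamma_2\left(\FD{a}{t}{\beta}\,\partial_3f[x](t)
-\FD{T}{t}{\beta}\,\partial_3f[x](t)\right)&=0, && t\in[T,b].\label{eq:EL2}
\end{align}
The second equation is void when $T=b$.


\subsection{The optimality conditions}

The next statement is Theorem~3.2 of \cite{TAT}. The condition $T<b$ is tacit there,
since the proof varies $T$ in both directions. We treat $T=b$ in Section~\ref{sec:end}.

\begin{theorem}
\label{thm:main}
Let $(x,T)$, with $a<T<b$, be a local minimizer of $\J$ under \eqref{eq:con} that
is not an extremal of $g$. Then there is $\lambda\in\R$ such that $(x,T)$ is an
extremal of $F=L-\lambda g$ and satisfies the transversality conditions
\begin{gather}
F[x](T)+\partial_1\phi(T,x(T))+\partial_2\phi(T,x(T))x'(T)+\lambda\psi'(T)=0,
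\label{eq:T1}\\
\left[\gamma_1\,\FI{t}{T}{\alpha}\partial_3F[x](t)
-\gamma_2\,\FI{T}{t}{\beta}\partial_3F[x](t)\right]_{t=T}
+\partial_2\phi(T,x(T))=0,
\label{eq:T2}\\
\gamma_2\left[\FI{T}{t}{\beta}\partial_3F[x](t)
-\FI{a}{t}{\beta}\partial_3F[x](t)\right]_{t=b}=0.
\label{eq:T3}
\end{gather}
\end{theorem}

\begin{proof}
For an integrand $f$ and $h\in V$, put
$$
\delta_f(h)=\int_a^T\left(\partial_2f[x]\,h+\partial_3f[x]\,\DC h\right)dt.
$$
Applying Lemma~\ref{lem} to $f$ will mean taking $q=\partial_2f[x]$ and
$p=\partial_3f[x]$. Equations \eqref{eq:EL1} and \eqref{eq:EL2} then read $P'=0$
and $Q'=0$. Since $(x,T)$ is not an extremal of $g$, the lemma applied to $g$,
with constant term zero, shows that $\delta_g\not\equiv0$. Choose $h_0\in V$ with
$\delta_g(h_0)=1$, and set
$$
\kappa=\partial_2\phi(T,x(T)),\qquad \lambda=\delta_L(h_0)+\kappa h_0(T).
$$

Given $h\in V$ and $\Delta T\in\R$, consider the pairs
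$z=(x+\e h+\e\theta h_0,\,T+\e\Delta T)$. As functions of $(\e,\e\theta)$,
both $\J(z)$ and $\G(z)$ are differentiable at the origin, by Leibniz's rule and
the chain rule. Thus, as $\e\to0^+$, uniformly for bounded $\theta$,
\begin{equation}
\label{eq:exp}
\J(z)-\J(x,T)=\e(A+\lambda\theta)+o(\e),\qquad \G(z)=\e(B+\theta)+o(\e),
\end{equation}
where
\begin{align*}
A&=\delta_L(h)+\kappa h(T)
+\bigl(L[x](T)+\partial_1\phi(T,x(T))+\kappa x'(T)\bigr)\Delta T,\\
B&=\delta_g(h)+\bigl(g[x](T)-\psi'(T)\bigr)\Delta T.
\end{align*}
Fix $\eta>0$. For small $\e$, the continuous function $\theta\mapsto\G(z)$ has
opposite signs at $-B-\eta$ and $-B+\eta$, so it vanishes between them. The
corresponding pair $z$ satisfies \eqref{eq:con} and tends to $(x,T)$ as $\e\to0^+$.
Minimality and \eqref{eq:exp} give $A-\lambda B+|\lambda|\eta\ge0$. Since $\eta$
is arbitrary, $A-\lambda B\ge0$, that is,
\begin{equation}
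\label{eq:var}
\delta_F(h)+\kappa h(T)+H\Delta T\ge0,
\end{equation}
where $H$ denotes the left-hand side of \eqref{eq:T1}.

The left-hand side of \eqref{eq:var} is linear in $(h,\Delta T)$, so it vanishes
identically. Hence $H=0$, which is \eqref{eq:T1}, and Lemma~\ref{lem} applied to $F$
gives $P\equiv0$ and $Q\equiv0$. In particular,
$$
P'=0,\qquad Q'=0,\qquad P(T)-Q(T)=0,\qquad Q(b)=0.
$$
These are, in order, \eqref{eq:EL1} and \eqref{eq:EL2} for $F$, \eqref{eq:T2}
and \eqref{eq:T3}.
\end{proof}

\begin{remark}
The two other results of \cite{TAT} on Problem~I follow at once. Subtracting $x'(T)$
times \eqref{eq:T2} from \eqref{eq:T1} gives the form of the transversality
conditions in its Theorem~3.3. Its Theorem~3.4 says that a local minimizer is an
extremal of $\lambda_0L-\lambda g$ for some $(\lambda_0,\lambda)\ne(0,0)$.
Take the pair $(0,1)$ if it is an extremal of $g$, and $(1,\lambda)$ otherwise.
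\end{remark}

\begin{remark}
Both fractional integrals in \eqref{eq:T2} vanish at $t=T$, so this condition is
just $\partial_2\phi(T,x(T))=0$. For a left derivative of constant order, the same
effect is noted in \cite[Remark~3.9]{BF}.
\end{remark}


\subsection{The endpoint case}
\label{sec:end}

The wording of \cite[Theorem~3.2]{TAT} does not exclude $T=b$. In that case
\eqref{eq:T1} can fail (see Section~\ref{sec:ex}). We show that it becomes an
inequality and that all the other conclusions remain true.

\begin{theorem}
\label{thm:end}
Theorem~\ref{thm:main} holds for $T=b$, with $=0$ replaced by $\le0$ in \eqref{eq:T1}.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, which now gives \eqref{eq:var} for
all $h\in V$ and $\Delta T\le0$. Hence $H\le0$ and, by Lemma~\ref{lem}, $P\equiv0$,
which gives \eqref{eq:EL1}. For \eqref{eq:T2} and \eqref{eq:T3} it remains to show
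that $Q(b)=0$. Put
$$
R_f=-\gamma_2\left[\FI{a}{t}{\beta}\partial_3f[x](t)\right]_{t=b},
$$
so that $Q(b)=R_L-\lambda R_g$. Fix $m\in\R$, write $r_+=\max\{r,0\}$, and consider
$$
w_\e(t)=\frac{m}{\e}\,(t-b+\e)_+^2,\qquad u=w_\e+\e\theta h_0,\qquad z=(x+u,\,b-\e).
$$
Then $w_\e\in V$. Its derivative is supported in $[b-\e,b]$, is bounded by $2|m|$
and has integral $m\e$. Identity \eqref{eq:id}, with constant term zero,
therefore gives $\delta_f(w_\e)=m\e R_f+o(\e)$.

By \eqref{eq:bound}, for bounded $\theta$ the function $|u|+|\DC u|$ has maximum
$O(\e^{1-\mu})$ and integral $O(\e)$ on $[a,b]$. So $z\to(x,b)$. For $f=L,g$,
whose partial derivatives are uniformly continuous on compact sets,
the same estimates give
$$
\int_a^b\bigl(f[x+u]-f[x]\bigr)dt=\delta_f(u)+o(\e),\qquad
\int_{b-\e}^b f[x+u]\,dt=\e f[x](b)+o(\e),
$$
uniformly for bounded $\theta$. Finally, $w_\e$ does not affect the terminal cost,
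because $w_\e(b-\e)=0$.

Thus \eqref{eq:exp} holds with the constants $A$ and $B$ that belong to
$(h,\Delta T)=(0,-1)$, increased by $mR_L$ and $mR_g$ respectively. The sign change
argument following \eqref{eq:exp} gives $-H+mQ(b)\ge0$. As $m\in\R$ is arbitrary,
$Q(b)=0$.
\end{proof}


\subsection{Two examples}
\label{sec:ex}

Take $[a,b]=[0,3]$, $\alpha=\beta=1/2$, $\gamma=(1/2,1/2)$, $x_a=0$, $\phi=0$,
$\psi=0$ and $g(t,y,v)=y$. For this $g$, equation \eqref{eq:EL1} reads $1=0$,
so $g$ has no extremals. The function $x=0$ satisfies \eqref{eq:con} for every $T$.

First let $L=-1$. Then $\J(x,T)=-T$, and $(0,b)$ is a global minimizer. The left-hand
side of \eqref{eq:T1} equals $-1$ for every $\lambda$. So the inequality in
Theorem~\ref{thm:end} can be strict.

Next let $L(t,y,v)=t-1+(t+v-2)_+^{5/4}$, which is of class $C^1$. If $(x,T)$ is at
distance less than $1$ from $(0,1)$, then $t+\DC x(t)<2$ on $[0,T]$, and so
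$\J(x,T)=T^2/2-T$. Hence $(0,1)$ is a local minimizer. For every $\lambda$,
$$
\partial_3F[0](t)=\tfrac54(t-2)_+^{1/4}.
$$
The left integrals of order $1/2$ of this function, based at $0$ and at $1$, are the
same positive multiple of $(t-2)_+^{3/4}$. Neither is differentiable at $t=2$,
while their difference is zero. Thus the individual derivatives in \eqref{eq:EL2}
need not exist at a minimizer, and the reading in Remark~\ref{rem:sum} is needed
unless their existence is assumed.


\section{Conclusion}
\label{sec:Con}

The two Euler--Lagrange equations and the last two transversality conditions of
Tavares, Almeida and Torres all follow from the vanishing of the coefficient of $h'$
in the first variation. The remaining condition is the vanishing of the coefficient
of $\Delta T$. Together with a sign change argument for the multiplier, this gives
a complete proof of their theorem from elementary analysis. The proofs use only
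the continuity of the kernels off the diagonal and the bound \eqref{eq:bound},
so they apply unchanged to any pair of kernels with these properties.


\end{document}
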